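# Approximate Nash Equilibria under Pooled Observations in Partially Observed Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observed game with mean-field interactions, an agent does not see its own state, yet that state acts on everyone else. We ask whether an agent who sees the observations of the whole population can recover its state from them and profit by deviating. It can: in a finite model with affine interaction, the gain from deviating from the mean-field equilibrium does not vanish as the number $N$ of agents grows. We then show that a vanishing perturbation removes this gain. Let each agent, with probability $\delta_N$, become a decoy who acts at random, where $\delta_N\to0$ and $N\delta_N\to\infty$. Consider discounted games on Polish spaces with compact action set, under the standard continuity conditions and a total-variation continuity condition in the action, which is automatic for finitely many actions. Every mean-field equilibrium, so perturbed, is approximately Nash against agents who see all observations, all past actions, and the exact empirical distribution of states. Without the condition on actions, there may be no profile of decentralized policies with this property. For finite Lipschitz models with a finite horizon, every mean-field equilibrium can be implemented with error $O(N^{-1/3})$, and error $O(N^{-1/2})$ is attainable if the equilibrium is not prescribed. Both exponents are optimal.

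## 1. Introduction

This paper concerns the discrete-time games of Saldi, Başar, and Raginsky [16], in which $N$ agents interact through the empirical distribution of their states and each agent observes its own state through a noisy channel. It is proved in [16] that a mean-field equilibrium exists and that, under further hypotheses, its policy is approximately Nash when a deviating agent uses only its own observations. Deviations based on the observations of all agents are set aside there on practical grounds. We ask what happens when they are allowed.

One might expect that nothing happens. The empirical distribution is asymptotically deterministic, so the other agents seem to have nothing to reveal. This argument overlooks the deviator's own hidden state. That state has an influence of order $1/N$ on each of the other agents, and there are $N$ of them to watch. For instance, a person without symptoms may learn that he is infected by seeing others fall ill.

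Mean-field games originate with Huang, Malhamé, and Caines [11] and Lasry and Lions [13]. The fully observed version of the present model is treated in [15]. For agents who know their own states, different information structures are compared by Yongacoglu, Arslan, and Yüksel [20] for games and by Sanjari, Saldi, and Yüksel [18] for teams. Kalai [12] proves that equilibria of large semi-anonymous games with independent types survive the disclosure of other players' types and actions. There, too, each player knows its own type. Fudenberg, Levine, and Pesendorfer [7] show how noise prevents others from detecting a small player's deviation. In our problem it is the deviator who does the detecting.

Under partial observation, continuous-time models with Gaussian noise are studied by Huang, Caines, and Malhamé [10] and by Şen and Caines [19]. Recent work treats a common hidden state [5] and imperfect recall [21]. For general discrete-time kernels, the closest results are [16] and its risk-sensitive extension [17], and both restrict the deviator to local observations. We know of no earlier result on pooled observations for this class of games.

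We first show that the approximation theorem of [16] becomes false when observations are pooled, even for finite spaces (Theorem 3.1). The deviator moves to states that nobody else occupies, where its effect on the population is visible. Our main result (Theorem 3.2) is that a vanishing fraction of randomly acting decoys hides this effect, provided that their expected number tends to infinity and the transition law is continuous in total variation with respect to the action. Neither proviso can be dropped (Theorem 3.3). The theorem needs no modulus of continuity in the mean-field term and no regularity of the equilibrium policy. For finite Lipschitz models with a finite horizon we find the optimal rates, which are $N^{-1/3}$ for a prescribed equilibrium and $N^{-1/2}$ otherwise (Theorem 5.1).

The proofs rest on one symmetry. Exchanging the hidden trajectories of two agents with the same local history changes nothing that the deviator can see. The idea of hiding one participant among randomized copies comes from the shuffle model of differential privacy [4, 6]. With continuous observations no two agents share a history, and we need an approximate form of the symmetry (Lemma 4.2). That lemma is related to the comparison of permutation-invariant and separable rules in compound decision theory [9, 8], and to the broken sample problem [3]. We prove it directly, since our samples are dependent and have no density bounds. The weights used for the rate $N^{-1/2}$ are modeled on gap-based exploration rules for bandits [1, 22].

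Sections 2 and 3 describe the finite game and its limit and state the main results. Section 4 proves Theorem 3.2, and Section 5 treats rates. Section 6 contains the examples behind all negative statements, together with a condition under which decoys are unnecessary.

**Notation.** $\mathcal P(\mathsf E)$ is the set of Borel probability measures on a Polish space $\mathsf E$, with the weak topology. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a signed measure. On a finite set the latter is the $\ell^1$ norm. We use Ranga Rao's theorem [14]: if $\nu_n\to\nu$ weakly, then $\nu_n(f)\to\nu(f)$ uniformly over any uniformly bounded family of functions that is equicontinuous at each point.

## 2. Finite Player Game

The state, observation, and action spaces $\mathsf X,\mathsf Y,\mathsf A$ are Polish. At time $t$, Agent $i$ has state $x_i(t)$, observation $y_i(t)$, and action $a_i(t)$. Let
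$$e_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.$$
The initial states are i.i.d. with law $\mu_0$. Conditionally on the past, and independently across agents,
$$y_i(t)\sim r(\cdot\,|x_i(t),e_t),\qquad x_i(t+1)\sim p(\cdot\,|x_i(t),a_i(t),e_t).$$
For a one-stage cost $c\ge0$ and $\beta\in(0,1)$, Agent $i$ minimizes
$$J_i=E\sum_{t=0}^\infty\beta^tc(x_i(t),a_i(t),e_t).$$
A superscript $T$ on a cost means that the sum stops at $t=T$.

The local histories before and after the observation at time $t$ are
$$h_i(t)=(y_i(0),a_i(0),\dots,y_i(t-1),a_i(t-1)),\qquad g_i(t)=(h_i(t),y_i(t)).$$
A policy is a sequence of stochastic kernels on $\mathsf A$, and agents randomize independently. A policy of Agent $i$ is called

- *local* if at time $t$ it uses only $g_i(t)$;
- *pooled* if it uses $g_i(t)$ and the observations $y_j(s)$, $j\le N$, $s\le t$;
- *informed* if it uses $I(t)=(g_1(t),\dots,g_N(t),e_0,\dots,e_t)$.

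**Definition 2.1.** For a profile $\boldsymbol\pi$ of local policies, let
$$\Gamma_N(\boldsymbol\pi)=\max_i\Big[J_i(\boldsymbol\pi)-\inf_{\sigma\text{ pooled}}J_i(\boldsymbol\pi_{-i},\sigma)\Big].$$
Define $\Gamma_N^+(\boldsymbol\pi)$ in the same way with informed $\sigma$. If all agents use $\pi$, we write $\Gamma_N(\pi)$ and $\Gamma_N^+(\pi)$.

Clearly $0\le\Gamma_N\le\Gamma_N^+$. Our lower bounds are for $\Gamma_N$, and our main upper bounds are for $\Gamma_N^+$. If $\Gamma_N^+(\boldsymbol\pi)\le\varepsilon$, then $\boldsymbol\pi$ is an $\varepsilon$-Nash equilibrium under every information structure between the local and the informed one. This includes delayed sharing, sharing over a network, and publication of $e_t$.

## 3. Mean-field equilibria and decoys

Given a flow $\boldsymbol\mu=(\mu_t)_{t\ge0}$, the mean-field model consists of a single agent with the above dynamics and cost, with $\mu_t$ in place of $e_t$. Its cost under a local policy $\pi$ is $J_{\boldsymbol\mu}(\pi)$. Let $\Lambda(\pi)$ be the flow, defined recursively, for which $\mu_t$ is the law of $x(t)$ under $\pi$. A pair $(\pi,\boldsymbol\mu)$ is a *mean-field equilibrium* if $\boldsymbol\mu=\Lambda(\pi)$ and $\pi$ minimizes $J_{\boldsymbol\mu}$.

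**Assumption 1.** The cost $c$ is bounded and continuous, $p$ is weakly continuous in $(x,a,\mu)$, $r$ is continuous in $(x,\mu)$ in total variation, and $\mathsf A$ is compact.

In [16], an equilibrium is shown to exist under Assumption 1 when $\mathsf X$ is locally compact and a moment condition holds. The approximation theorem of [16] assumes in addition that:

- $p$ (in total variation) and $c$ are uniformly continuous in $\mu$ for the bounded Lipschitz metric, uniformly in $(x,a)$;
- $r$ does not depend on $\mu$;
- the equilibrium policy is deterministic and continuous.

We call all of these conditions together *the hypotheses of* [16].

**Theorem 3.1.** *There is a model with finite spaces and with $p$ affine in $\mu$, satisfying the hypotheses of [16], in which the equilibrium flow is unique and every equilibrium policy $\pi$ has $\Gamma_N(\pi)\ge\beta^2/4$ for all $N$.*

To restore the approximation we use the following condition.

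**Assumption 2.** If $(x_n,a_n,\mu_n)\to(x,a,\mu)$, then
$$\|p(\cdot|x_n,a_n,\mu_n)-p(\cdot|x_n,a,\mu_n)\|\to0 .$$

This holds when $\mathsf A$ is finite, and also when $p$ is continuous in total variation.

Fix a countable dense set $\mathsf A_*\subset\mathsf A$ and a probability measure $\kappa$ on $\mathsf A_*$ that charges every point. For a local policy $\pi$ and $\delta\in[0,1]$, define $\pi^\delta$ as follows. The agent tosses a private coin once. With probability $1-\delta$ it follows $\pi$. With probability $\delta$ it becomes a *decoy* and plays i.i.d. actions with law $\kappa$, ignoring its observations.

As in Kuhn's theorem [2], this mixture is equivalent to a local policy. At time $t$, that policy mixes $\pi_t$ and $\kappa$ according to the posterior probability of the coin. The posterior is computed from the densities of $\pi_s$ and $\kappa$ with respect to $\pi_s+\kappa$ at the agent's own past actions, so it does not depend on the environment.

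**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $(\pi,\boldsymbol\mu)$ be any mean-field equilibrium. If $\delta_N\to0$ and $N\delta_N\to\infty$, then*
$$\Gamma_N^+(\pi^{\delta_N})\to0 .$$
*Moreover, when all agents use $\pi^{\delta_N}$, we have $J_i\to J_{\boldsymbol\mu}(\pi)$, and $e_t\to\mu_t$ in probability for every $t$.*

As in [16], optimality is measured ex ante. An agent whose coin has made it a decoy need not be acting optimally.

**Theorem 3.3.**

*(a) There is a finite model satisfying the hypotheses of [16], with an equilibrium policy $\pi$, such that $\Gamma_N(\pi^{\delta_N})\to0$ implies $N\delta_N\to\infty$.*

*(b) There is a model satisfying the hypotheses of [16], but not Assumption 2, in which*
$$\liminf_{N\to\infty}\ \inf_{\boldsymbol\pi}\Gamma_N(\boldsymbol\pi)\ge\tfrac34\beta^2 .$$
*The infimum is over all profiles of local policies, symmetric or not.*

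Theorems 3.1 and 3.3 are proved in Section 6.

## 4. Proof of Theorem 3.2

The proof has three parts. We first establish a law of large numbers for policies that are merely measurable. We then show that an agent who shares its actions with many others learns asymptotically nothing about its state from the population. Finally, we reduce an arbitrary deviation to finitely many fixed action sequences and apply dynamic programming.

Let $\mathsf E$ be Polish and let $\mathsf H$ be a measurable space. A bounded measurable function $\varphi$ on $\mathsf E\times\mathsf H$ is *regular* if the family $\{\varphi(\cdot,h):h\in\mathsf H\}$ is equicontinuous at each point.

**Lemma 4.1.** *Suppose that Assumption 1 holds. For each $N$, let all but $o(N)$ agents use a fixed local policy $\pi$, and let the others use arbitrary informed policies. Put $\boldsymbol\mu=\Lambda(\pi)$. Then, for every $t$:*

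*(i) $e_t\to\mu_t$ in probability;*

*(ii) $\frac1N\sum_iE\,c(x_i(t),a_i(t),e_t)\to E^\pi c(x(t),a(t),\mu_t)$;*

*(iii) the laws of $x_1(t)$, $N\ge1$, are tight.*

The proof is given in Appendix A. The next lemma is the key step, and is proved in Appendix B.

**Lemma 4.2.** *Let $\mathsf E,\mathsf F$ be Polish, let $\nu\in\mathcal P(\mathsf E)$, and let $R$ be a kernel on $\mathsf F$ given $\mathsf E$ that is continuous in total variation. For each $N$, let $(\xi_j,Y_j)_{j\le m}$ and $W$ be random elements, where $m=m_N\to\infty$. Suppose that:*

*(a) the law of $(\xi_1,\dots,\xi_m,W)$ is invariant under permutations of the $\xi_j$;*

*(b) given $(\xi_1,\dots,\xi_m,W)$, the $Y_j$ are independent with laws $R(\cdot|\xi_j)$;*

*(c) the law of $(\xi_1,\xi_2)$ converges weakly to $\nu\otimes\nu$.*

*Then the law of $Y_1$ converges to $\nu R$ in total variation. Moreover, let $\varphi$ be regular on $\mathsf E\times\mathsf F$, and let $\hat\varphi(y)$ be a bounded version of $E[\varphi(\xi,Y)\,|\,Y=y]$ under $\nu(d\xi)R(dy|\xi)$. Then*
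$$\sup_Z\big|E\big[Z\,(\varphi(\xi_1,Y_1)-\hat\varphi(Y_1))\big]\big|\to0,$$
*where $Z$ ranges over measurable functions of $(Y_1,\dots,Y_m,W)$ with $|Z|\le1$.*

We say that an agent *opens with* a word $\alpha=(\alpha_0,\dots,\alpha_t)$ if it plays these actions at times $0,\dots,t$ whatever it observes.

**Proposition 4.3.** *Suppose that Assumptions 1 and 2 hold, and let $(\pi,\boldsymbol\mu)$ be a mean-field equilibrium. For each $N$, let Agents $2,\dots,N$ use local policies, all but $o(N)$ of them equal to $\pi$. Suppose that, for every finite word with letters in $\mathsf A_*$, the number of these agents who open with it tends to infinity. Then, for any informed policies $\sigma_N$ of Agent 1,*
$$\liminf_N J_1\ge J_{\boldsymbol\mu}(\pi).$$

*Proof.* Fix $T<\infty$ and $\varepsilon>0$.

*Step 1: reduction to finitely many actions.* By Lemma 4.1(iii), there is a compact set $K$ with $P(x_1(t)\notin K)\le\varepsilon$ for all $N$ and all $t\le T$. By Assumption 2, the continuity of $c$, and the compactness of $K\times\mathsf A$, there is $\zeta>0$ such that
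$$\|p(\cdot|x,a,\nu)-p(\cdot|x,a',\nu)\|+|c(x,a,\nu)-c(x,a',\nu)|\le\varepsilon$$
whenever $x\in K$, $a'$ is within $\zeta$ of $a$, and $\nu$ is within $\zeta$ of one of $\mu_0,\dots,\mu_T$. Choose a finite set $\mathsf A_0\subset\mathsf A_*$ and a measurable map $q:\mathsf A\to\mathsf A_0$ that moves no point by more than $\zeta$.

Let Agent 1 run $\sigma_N$, but play $q(a)$ whenever $\sigma_N$ recommends $a$. The history supplied to $\sigma_N$ continues to record $a$. Consider the joint law, up to time $T$, of all states and observations, the other agents' actions, and the recommendations. Only the transition kernel of Agent 1 has changed. Hence this law changes in total variation by at most
$$\sum_{t<T}E\,\big\|p(\cdot|x_1(t),a_1(t),e_t)-p(\cdot|x_1(t),q(a_1(t)),e_t)\big\|\le3T\varepsilon+o(1).$$
Here the expectation is under the original policy, and we used Lemma 4.1(i). It follows that $J_1^T$ changes by at most $C\varepsilon+o(1)$, where $C$ depends only on $T$ and $\|c\|$.

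Conditionally on its private randomization, the new policy is a deterministic informed policy with values in $\mathsf A_0$. It therefore suffices to bound $J_1^T$ from below uniformly over such policies.

*Step 2: dynamic programming in the limit.* For $\alpha\in\mathsf A_0^{t+1}$, let $E^\alpha$ refer to the mean-field model with flow $\boldsymbol\mu$ in which the agent opens with $\alpha$. Set $V_{T+1}=0$. Choosing bounded versions, define backward in time
$$Q_t(g(t),\alpha_t)=E^\alpha\big[\beta^tc(x(t),\alpha_t,\mu_t)+V_{t+1}(g(t+1))\,\big|\,y(0),\dots,y(t)\big],$$
$$V_t(g)=\min_{a\in\mathsf A_0}Q_t(g,a).$$
The local policy that selects the first minimizer has truncated cost $EV_0(y(0))$. Since $\pi$ is optimal for $\boldsymbol\mu$,
$$EV_0(y(0))\ge J_{\boldsymbol\mu}(\pi)-\frac{\beta^{T+1}\|c\|}{1-\beta}.\tag{4.1}$$

*Step 3: verification in the finite game.* Let $\sigma$ be a deterministic informed policy with values in $\mathsf A_0$. Put
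$$\Phi_t=\beta^tc(x_1(t),a_1(t),e_t)+V_{t+1}(g_1(t+1))-Q_t(g_1(t),a_1(t)).$$
Let $E_N^\alpha$ refer to the $N$-agent game in which Agent 1 opens with $\alpha\in\mathsf A_0^{t+1}$. Let $Z^\alpha$ be the indicator that $\sigma_s(I(s))=\alpha_s$ for all $s\le t$. Telescoping, using $Q_t\ge V_t$, and splitting according to the actions played, we obtain
$$J_1^T-EV_0(y_1(0))\ \ge\ \sum_{t\le T}E\,\Phi_t\ =\ \sum_{t\le T}\ \sum_{\alpha\in\mathsf A_0^{t+1}}E_N^\alpha[Z^\alpha\Phi_t].\tag{4.2}$$

Fix $t$ and $\alpha$. Let $S$ consist of Agent 1 and the other agents who open with $\alpha$. We apply Lemma 4.2 under $E_N^\alpha$, taking for $j\in S$
$$\xi_j=(x_j(s),e_s)_{s\le t+1},\qquad Y_j=(y_j(s))_{s\le t},\qquad W=\big((g_i(t))_{i\notin S},\,e_0,\dots,e_t\big),$$
and $R(\cdot|\xi_j)=\bigotimes_{s\le t}r(\cdot|x_j(s),e_s)$.

Condition (a) holds because the agents in $S$ play the same actions. Condition (b) holds because their observations influence no action up to time $t$. For (c), note that two agents in $S$ make conditionally independent transitions with kernel $p(\cdot|\cdot,\alpha_s,e_s)$. By Lemma 4.1(i), the weak continuity of $p$, and induction on $s$, condition (c) holds with $\nu$ the law of $(x(s),\mu_s)_{s\le t+1}$ under $E^\alpha$.

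The function
$$\varphi(\xi_1,Y_1)=\beta^tc(x_1(t),\alpha_t,e_t)+\int V_{t+1}(g_1(t),\alpha_t,y)\,r(dy|x_1(t+1),e_{t+1})$$
is regular, because $r$ is continuous in total variation. We may take $\hat\varphi=Q_t$. Since $Z^\alpha$ is a function of $((Y_j)_{j\in S},W)$,
$$E_N^\alpha[Z^\alpha\Phi_t]=E_N^\alpha\big[Z^\alpha(\varphi(\xi_1,Y_1)-\hat\varphi(Y_1))\big]\to0$$
uniformly in $\sigma$. The first assertion of Lemma 4.2, with $t=0$, also gives $EV_0(y_1(0))\to EV_0(y(0))$.

Combining Step 1 with (4.1) and (4.2), and using $c\ge0$, we obtain for the original policies $\sigma_N$
$$\liminf_NJ_1\ge J_{\boldsymbol\mu}(\pi)-\frac{\beta^{T+1}\|c\|}{1-\beta}-C\varepsilon .$$
Let $\varepsilon\to0$ and then $T\to\infty$. ∎

*Proof of Theorem 3.2.* Draw all coins and all decoys' action sequences in advance, on one probability space for all $N$. The fraction of decoys tends to zero in probability. For each word $\alpha$ with letters in $\mathsf A_*$, the number of decoys among Agents $2,\dots,N$ who open with $\alpha$ is binomial with mean $(N-1)\delta_N\prod_s\kappa(\alpha_s)$. It therefore tends to infinity in probability. There are countably many words, so every subsequence has a further subsequence along which all these limits hold almost surely.

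Along such a subsequence, condition on the draws. Lemma 4.1, bounded convergence, and the symmetry of the unconditioned profile give $e_t\to\mu_t$ in probability and
$$J_1(\pi^{\delta_N},\dots,\pi^{\delta_N})\to J_{\boldsymbol\mu}(\pi).$$
For any informed policies $\sigma_N$, Proposition 4.3 and Fatou's lemma give
$$\liminf_NJ_1(\sigma_N,\pi^{\delta_N},\dots,\pi^{\delta_N})\ge J_{\boldsymbol\mu}(\pi).$$
Choose $\sigma_N$ within $1/N$ of the infimum in Definition 2.1. Since the first subsequence was arbitrary, the theorem follows. ∎

## 5. Rates of Approximation

In this section the horizon $T$ is finite. All costs, equilibria, and gaps refer to the truncated criterion, and we omit the superscript $T$.

**Theorem 5.1.** *Suppose that $\mathsf X,\mathsf Y,\mathsf A$ are finite, that $p,r,c$ are Lipschitz in $\mu$, and that $\kappa$ is uniform on $\mathsf A$. There is a constant $C$, depending only on the model and on $T$, for which (a) and (b) hold.*

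*(a) For every mean-field equilibrium $(\pi,\boldsymbol\mu)$, every $N$, and every $\delta\in(0,1]$,*
$$\Gamma_N^+(\pi^\delta)\le C\big(\delta+(N\delta)^{-1/2}\big).$$
*In particular, $\delta=N^{-1/3}$ gives the bound $2CN^{-1/3}$.*

*(b) There are local policies $\rho_N$ with $\Gamma_N^+(\rho_N)\le CN^{-1/2}$, such that every limit point of $(\rho_N,\Lambda(\rho_N))$ is a mean-field equilibrium.*

*(c) Both exponents are optimal when $T\ge2$. There are a model of this type and $c_0>0$ such that, for large $N$, every local profile has $\Gamma_N\ge c_0N^{-1/2}$. The same model has an equilibrium $(\pi,\boldsymbol\mu)$ such that any sequence of local profiles under which $e_1\to\mu_1$ in probability has $\Gamma_N\ge c_0N^{-1/3}$ for large $N$.*

Part (c) is proved in Section 6. Below, $C$ may change from line to line, but it never depends on $N$ or on any policy.

Fix a local policy $\rho$ and put $\boldsymbol\nu=\Lambda(\rho)$. Let $w(\cdot)$ denote probabilities in the mean-field model under $\rho$ and $\boldsymbol\nu$. For a history $h$ or $g$, let $k(h)$ or $k(g)$ be the probability of its observations under $\boldsymbol\nu$ when the agent opens with its actions. Thus $w$ equals $k$ times a product of action probabilities.

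Given the flow, the conditional law of $(x(t),y(t))$ given $h(t)$ does not depend on the policy. The same is true of the conditional law of $x(t)$ given $g(t)$. Where $k=0$, fix these laws arbitrarily. Starting from $\bar V_{T+1}=0$, define
$$\bar c_t(g,a)=\beta^tE[c(x(t),a,\nu_t)\,|\,g],\qquad Q_t(g,a)=\bar c_t(g,a)+\bar V_{t+1}(g,a),$$
$$V_t(g)=\min_aQ_t(g,a),\qquad\bar V_t(h)=E[V_t(h,y(t))\,|\,h],\qquad\Delta_t=Q_t-V_t\ge0 .$$
Then $\bar V_0$ is the optimal cost for $\boldsymbol\nu$, and
$$J_{\boldsymbol\nu}(\rho)=\bar V_0+\sum_{t\le T}\sum_{g,a}w(g)\rho_t(a|g)\Delta_t(g,a).\tag{5.1}$$

Let $U$ be a sum of independent random vectors in $\mathbb R^n$, each equal to zero or to a coordinate vector. Each coordinate of $U$ has variance at most its mean, so
$$E\|U-EU\|\le\sqrt{n\|EU\|}.\tag{5.2}$$
Suppose that Agents $2,\dots,N$ use $\rho$ and that Agent 1 uses any informed policy. Compare the empirical law of the agents' states and histories with $w$, applying (5.2) to each observation, action, and transition step in turn. Each step adds a mean error $O(N^{-1/2})$, to which Agent 1 contributes $O(1/N)$. By the Lipschitz condition, it multiplies the previous error by at most a constant. Using symmetry for the second bound, we get
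$$E\|e_t-\nu_t\|\le CN^{-1/2},\qquad|J_1(\rho,\dots,\rho)-J_{\boldsymbol\nu}(\rho)|\le CN^{-1/2}.\tag{5.3}$$

In the mean-field approximation, $Nw(h)$ agents have history $h$. Define
$$b(h)=\min\{1,(Nw(h))^{-1/2}\},$$
and define $b(g)$ in the same way. The following lemma, proved in Appendix C, bounds the value of the deviator's information in terms of $b$.

**Lemma 5.2.** *Let Agent 1 use an informed policy $\sigma$, let the others use $\rho$, and put $B_t=\sum_{s\le t}E\,b(h_1(s))$, so that $B_0=N^{-1/2}$. Then*
$$J_1(\sigma,\rho,\dots,\rho)\ge\bar V_0+\sum_{t\le T}E\,\Delta_t(g_1(t),a_1(t))-CB_T,\tag{5.4}$$
$$E\,b(g_1(t))\le CB_t\qquad(t\le T).\tag{5.5}$$

*Proof of Theorem 5.1(a).* Take $\rho=\pi^\delta$. A step-by-step coupling gives
$$\|\nu_t-\mu_t\|\le2\delta+C\sum_{s<t}\|\nu_s-\mu_s\|,$$
and hence $\|\nu_t-\mu_t\|\le C\delta$. Thus $J_{\boldsymbol\nu}$ and $J_{\boldsymbol\mu}$ differ by at most $C\delta$ on every policy. Since $\pi$ is optimal for $\boldsymbol\mu$, it follows that $J_{\boldsymbol\nu}(\rho)\le\bar V_0+C\delta$.

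The decoys ensure that $w(h)\ge\delta|\mathsf A|^{-T}k(h)$. The probability of $\{h_1(t)=h\}$ can only increase if Agent 1 opens with the actions of $h$, since this replaces the factors contributed by $\sigma$ with ones. In that case, coupling Agent 1 with the mean-field agent and using (5.3) bounds the probability by $k(h)+CN^{-1/2}$. Therefore
$$E\,b(h_1(t))\le\sum_hk(h)b(h)+CN^{-1/2}\le C(N\delta)^{-1/2}.$$
The claim follows from (5.3) and (5.4). ∎

In part (a) we discarded the nonnegative term in (5.4). To prove (b) we use it, because an action that is costly to the deviator needs few decoys.

*Proof of Theorem 5.1(b).* Fix $\theta>0$. We seek a policy satisfying
$$\rho_t(a|g)\ \propto\ \frac1{1+\theta Nw(g)\Delta_t(g,a)^2},\tag{5.6}$$
where $w$ and $\Delta_t$ are computed from $\rho$ itself.

The quantities $\boldsymbol\nu$, $k$, and $w$ are continuous in $\rho$. So are $k(g)Q_t(g,a)$ and $k(g)V_t(g)$, because their backward recursion involves only sums, products, and minima. Since $w\le k$ and $\Delta_t$ is uniformly bounded, $w\Delta_t^2$ is continuous even where $k=0$. Brouwer's theorem thus gives a solution $\rho=\rho_N$ of (5.6).

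Some action has $\Delta_t(g,a)=0$, so the normalizing sum in (5.6) lies in $[1,|\mathsf A|]$. Consequently,
$$w(g)\rho_t(a|g)\Delta_t(g,a)\le\frac1{2\sqrt{\theta N}},\qquad b(g,a)\le\sqrt{|\mathsf A|}\,\big(b(g)+\sqrt\theta\,\Delta_t(g,a)\big).\tag{5.7}$$
The second inequality and (5.5) give
$$B_{t+1}\le CB_t+C\sqrt\theta\,E\Delta_t(g_1(t),a_1(t)).$$
Iterating and substituting in (5.4), we find
$$J_1(\sigma,\rho,\dots,\rho)\ge\bar V_0+(1-C\sqrt\theta)\sum_{t\le T}E\,\Delta_t(g_1(t),a_1(t))-CN^{-1/2},$$
where $C$ does not depend on $\theta$. Choose $\theta$ so that $C\sqrt\theta\le1$. Then every deviation costs at least $\bar V_0-CN^{-1/2}$.

On the other hand, (5.1) and the first inequality in (5.7) give $J_{\boldsymbol\nu}(\rho)\le\bar V_0+C(\theta N)^{-1/2}$. With (5.3), this proves the bound on $\Gamma_N^+$. Finally, $J_{\boldsymbol\nu}(\rho)-\bar V_0$ is continuous in $\rho$, so it vanishes at every limit point of $(\rho_N)$. ∎

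## 6. Examples

### 6.1. A model with random meetings

Let $\mathsf A=\{-1,1\}$ and $\mathsf X=\{0,1,2,3\}\times\{-1,0,1\}^2$. A state $(s,u,v)$ consists of a clock $s$, a hidden sign $u$, and a record $v$. The observation is $y=v$, and all agents start at $(0,0,0)$.

- At $s=0$, action $-1$ ("stay out") leads to $(1,0,0)$. Action $1$ ("enter") leads to $(1,1,0)$ or $(1,-1,0)$ with equal probabilities.
- At $s=1$, the agent moves to $(2,u,v')$, where $v'$ is the $u$-coordinate of a sample from $\mu$.
- At $s\ge2$, the agent moves to $(3,0,0)$.

The cost is zero unless $s=2$. At that time the agent guesses its own sign, at cost
$$c((2,u,v),a,\mu)=2+u^2\big(\gamma+\eta\,\mu\{u\ne0\}\big)-ua .$$
We use $(\gamma,\eta)=(\frac14,0)$ and $(\gamma,\eta)=(0,-1)$.

In the mean-field model, the sign of an entrant is independent of its observations, so $E[ua]=0$ under every policy. Hence, for both choices of parameters, the constant policy $a\equiv-1$ is an equilibrium policy. The spaces are finite and the data are affine in $\mu$, so the hypotheses of [16] hold.

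In the finite game, each Agent $j$ meets an agent $\iota_j$ and observes $y_j(2)=u_{\iota_j}$, where the $\iota_j$ are independent and uniform on $\{1,\dots,N\}$. Consider any local profile. Let $q_i$ be the probability that Agent $i$ enters, and put
$$m=\sum_jq_j,\qquad\gamma_i=\gamma+\eta\,\frac{1+m-q_i}N .$$
Unless $\iota_i=i$, Agent $i$ learns nothing about its sign. Its cost is therefore at least $\beta^2(2+q_i\gamma_i-q_i/N)$.

Now let Agent $i$ deviate. Put $L=1+4\sqrt m$ and $\psi(z)=\max\{-1,\min\{1,z/L\}\}$. The agent enters, and at time 2 it makes a random guess with mean $\psi(\sum_jy_j(2))$. If $n_j$ is the number of agents who meet Agent $j$, then
$$\sum_jy_j(2)=n_iu_i+S,\qquad S=\sum_{j\ne i}n_ju_j .$$
We have $ES^2=\sum_{j\ne i}q_jEn_j^2\le2m$ and $P(n_i\ge1)\ge1-e^{-1}$. Since $u_i$ is independent of $(n_i,S)$, Chebyshev's inequality yields
$$E[u_ia_i(2)]=\tfrac12E[\psi(S+n_i)-\psi(S-n_i)]\ge\frac{P(n_i\ge1,\ |S|\le L-1)}L\ge\frac{1-e^{-1}-\frac18}L\ge\frac1{2L}.$$
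The deviation thus costs at most $\beta^2(2+\gamma_i-1/(2L))$. Hence, for every $i$,
$$\Gamma_N\ge\beta^2\Big[\frac1{2+8\sqrt m}-(1-q_i)\gamma_i-\frac{q_i}N\Big].\tag{6.1}$$
This holds for the infinite horizon and for every finite horizon $T\ge2$.

*Proof of Theorem 3.1.* Take $(\gamma,\eta)=(\frac14,0)$. Staying out is strictly optimal against every flow, so nobody enters in any mean-field equilibrium. The flow is therefore unique, and (6.1) with $m=0$ gives $\Gamma_N\ge\beta^2/4$. ∎

*Proof of Theorems 3.3(a) and 5.1(c).* Take $(\gamma,\eta)=(0,-1)$ and $\pi\equiv-1$. Then $\gamma_i\le-m/N$, so (6.1) gives
$$\Gamma_N\ge\beta^2\Big[\frac1{2+8\sqrt m}+\frac{(1-q_i)m}N-\frac1N\Big].$$
Under $\pi^\delta$ we have $m\le N\delta$, which proves Theorem 3.3(a). Every profile has $m\le N$, which gives the lower bound of order $N^{-1/2}$.

If $e_1\to\mu_1$ in probability, then $m/N\to0$, so for large $N$ some $q_i$ is at most $\frac12$. If $m\le N^{2/3}$, the first term in the bracket is at least $N^{-1/3}/10$. Otherwise the second is at least $N^{-1/3}/2$. This gives the lower bound of order $N^{-1/3}$. ∎

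### 6.2. A model in which actions leave a signature

*Proof of Theorem 3.3(b).* Let $\mathsf A=\{1,2,\dots,\infty\}$, which is compact for the metric $|1/a-1/a'|$. For $\ell\ge1$, a *list of level $\ell$* is a sequence of $8^\ell$ elements of $\{1,\dots,8^\ell\}\times\{-1,0,1\}$. Let $\mathsf Y$ be the discrete space of all lists, including an empty list $\varnothing$ of level $0$. A state is
$$(s,k,u,v)\in\{0,1,2,3\}\times\mathsf A\times\{-1,0,1\}\times\mathsf Y,$$
and the observation is $y=v$. All agents start at $(0,1,0,\varnothing)$.

- At $s=0$, action $1$ leads to $(1,1,0,\varnothing)$. An action $a\ne1$ leads to $(1,a,\pm1,\varnothing)$ with equal probabilities.
- At $s=1$, the agent draws a level $\ell\ge1$ with probability $2^{-\ell}$ and takes $8^\ell$ independent samples from $\mu$. It moves to $(2,k,u,v')$, where $v'$ lists the pairs $(\min\{k',8^\ell\},u')$ of the sampled states.
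- At $s\ge2$, the agent moves to $(3,1,0,\varnothing)$.

The cost is zero unless $s=2$, when it is $2+u^2/4-u\chi(a)$. Here $\chi(1)=-1$, and $\chi(a)=1$ for $a\ne1$.

We check the hypotheses of [16]. The state space is locally compact. Both $r$ and $c$ are locally constant and do not depend on $\mu$. For fixed $\ell$, the law of the list is Lipschitz in $\mu$, from the bounded Lipschitz metric to total variation. Summing over $\ell$ shows that $p$ is uniformly continuous in $\mu$ in total variation, uniformly in $(x,a)$. It is also weakly continuous in $(x,a)$, and hence jointly weakly continuous. The function $1+\operatorname{level}(v)$ is continuous, has compact sublevel sets, and has mean at most $3$ after any transition, which gives the moment condition. Finally, $a\equiv1$ is an equilibrium policy. Assumption 2 fails as $a\to\infty$.

Consider any local profile. Agent 1 appears in its own list with probability at most
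$$\varepsilon_N=\sum_{\ell\ge1}2^{-\ell}\min\{1,8^\ell/N\},$$
which tends to zero. Otherwise it learns nothing about its sign. Its cost is therefore at least $\beta^2(2-\varepsilon_N)$.

By averaging, there is $k\in\{2,\dots,N^2+1\}$ such that the probability that some other agent plays $k$ at time 0 is at most $1/N$. Let Agent 1 play $k$. At time 2, let it search all lists of length greater than $k$ for an entry $(k,u)$ and guess $u$, guessing arbitrarily if there is none.

Each agent independently has a list longer than $N^2+1$ with probability at least $(N^2+1)^{-1/3}$. Such a list therefore exists with probability tending to one, and it misses Agent 1 with probability at most $e^{-N}$. So the guess is correct with probability $1-o(1)$, uniformly over profiles. The deviation costs $\beta^2(\frac54+o(1))$, and the gain is at least $\frac34\beta^2-o(1)$. ∎

### 6.3. Models that need no decoys

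Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance.

**Proposition 6.1.** *Suppose that Assumption 1 holds and that, for all $x,a,\mu,\nu$,*
$$d_H^2\big(p(\cdot|x,a,\mu),p(\cdot|x,a,\nu)\big)+d_H^2\big(r(\cdot|x,\mu),r(\cdot|x,\nu)\big)\le\omega(\|\mu-\nu\|),$$
*where $\omega$ is nondecreasing and $\omega(z)=o(z)$ as $z\to0$. Then $\Gamma_N(\pi)\to0$ for every mean-field equilibrium $(\pi,\boldsymbol\mu)$.*

*Proof.* Fix $T$. Let Agent 1 use pooled policies $\sigma_N$ while the others use $\pi$. Let $\tilde e_t$ be the empirical distribution of Agents $2,\dots,N$, so that $\|e_t-\tilde e_t\|\le2/N$.

By Lemma 4.1(i) and (iii), replacing $e_t$ with $\tilde e_t$ in the cost changes $J_1^T$ by $o(1)$. Now make the same replacement in every agent's kernels. Since $d_H^2$ is subadditive over products and $\|P-Q\|\le2d_H(P,Q)$, the law of the play up to time $T$ changes by at most
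$$4(T+1)\sqrt{N\omega(2/N)}=o(1).$$
In particular, $\tilde e_t\to\mu_t$ in probability in the modified system too.

In that system, Agents $2,\dots,N$ are unaffected by Agent 1. Conditionally on their trajectories, $\sigma_N$ is a local policy in the mean-field model with initial law $\mu_0$ and flow $(\tilde e_t)$.

The cost-to-go in the mean-field model is equicontinuous in the state and the flow, uniformly over histories and policies. This follows by backward induction from the estimate (A.2) of Appendix A, with the flow carried as a constant coordinate of the state. Hence $\inf_\tau J^T_{\boldsymbol\nu}(\tau)$ is continuous in $\boldsymbol\nu$, and
$$\liminf_NJ_1^T\ge\inf_\tau J^T_{\boldsymbol\mu}(\tau).$$
Let $T\to\infty$. Since $J_1(\pi,\dots,\pi)\to J_{\boldsymbol\mu}(\pi)$ by Lemma 4.1(ii), the result follows. ∎

The additive Gaussian example of [16], with its noise coefficient bounded away from zero, has $\omega(z)=Cz^2$. The model of Theorem 3.1 has $\omega(z)=z$. Thus $o(z)$ cannot be replaced by $O(z)$.

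## 7. Conclusion

When states are hidden, pooled observations can have a nonvanishing value even though the mean field is asymptotically deterministic. Under Assumptions 1 and 2, a vanishing fraction of decoys removes this value, however slowly their expected number grows. In finite Lipschitz models with a finite horizon, the optimal worst-case error is of order $N^{-1/3}$ for a prescribed equilibrium and $N^{-1/2}$ otherwise.

Our constants grow with the horizon, and we have not determined the optimal rates for the infinite-horizon discounted cost. It would also be of interest to find profiles that remain approximately optimal after every history, including the histories of decoys.

## Appendix

### A. Proof of Lemma 4.1

We prove by induction on $t$ that, for every regular $\varphi$,
$$\frac1N\sum_i\varphi(x_i(t),h_i(t))\to E^\pi\varphi(x(t),h(t))\quad\text{in probability}.\tag{A.1}$$
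Applied to a countable convergence-determining family of functions on $\mathsf X$, this gives (i) at time $t$. For $t=0$, (A.1) is the law of large numbers.

Assume (A.1) at time $t$, and let $\varphi$ be regular at time $t+1$. Set
$$\tilde\varphi(x,\nu,h)=\int r(dy|x,\nu)\,\pi_t(da|h,y)\,p(dx'|x,a,\nu)\,\varphi(x',(h,y,a)).$$
If $(x_n,\nu_n)\to(x,\nu)$, then
$$\begin{aligned}\sup_h|\tilde\varphi(x_n,\nu_n,h)-\tilde\varphi(x,\nu,h)|\le{}&\|\varphi\|\,\|r(\cdot|x_n,\nu_n)-r(\cdot|x,\nu)\|\\&+\sup_{a,h'}\Big|\int\varphi(x',h')\big[p(dx'|x_n,a,\nu_n)-p(dx'|x,a,\nu)\big]\Big|.\end{aligned}\tag{A.2}$$
The first term tends to zero by Assumption 1. For the second, choose nearly maximizing actions $a_n$ and pass to a subsequence along which $a_n\to a$. Both $p(\cdot|x_n,a_n,\nu_n)$ and $p(\cdot|x,a_n,\nu)$ converge weakly to $p(\cdot|x,a,\nu)$, so Ranga Rao's theorem shows that this term also tends to zero. Thus $\tilde\varphi$ is regular, with $\mathsf E=\mathsf X\times\mathcal P(\mathsf X)$.

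Given all $(x_j(t),h_j(t))$, the triples $(y_i(t),a_i(t),x_i(t+1))$ of the agents who use $\pi$ are independent. Therefore
$$\frac1N\sum_i\big[\varphi(x_i(t+1),h_i(t+1))-\tilde\varphi(x_i(t),e_t,h_i(t))\big]\to0\quad\text{in }L^2 .$$
The function $F(x,\nu)=\sup_h|\tilde\varphi(x,\nu,h)-\tilde\varphi(x,\mu_t,h)|$ is bounded and continuous, and vanishes at $\nu=\mu_t$. By (i) at time $t$, we have $\int F(x,e_t)\,e_t(dx)\to0$ in probability. We may thus replace $e_t$ with $\mu_t$ in $\tilde\varphi$, and the induction hypothesis yields (A.1) at time $t+1$.

The same argument, applied to the regular function $\int r(dy|x,\nu)\pi_t(da|h,y)c(x,a,\nu)$, gives (ii).

Statement (iii) also follows by induction. If the laws of $x_1(t)$ are tight, so are those of $(x_1(t),a_1(t),e_t)$. The kernel $p$ maps compact sets to compact, hence tight, subsets of $\mathcal P(\mathsf X)$. So the laws of $x_1(t+1)$ are tight. ∎

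### B. Proof of Lemma 4.2

Put $\lambda=\nu R$. The functions $R(B|\cdot)$, with $B$ Borel, form an equicontinuous family. By Ranga Rao's theorem, the law of $Y_1$ converges to $\lambda$ in total variation.

*Step 1: reduction to functions of $\xi$.* Fix $\varepsilon>0$. Choose a compact set $K$ whose complement has mass at most $\varepsilon$ under $\nu$ and under all the laws of $\xi_1$. By equicontinuity and a partition of unity, there are finitely many points $\xi^l$ and continuous functions $f_l\ge0$ with $\sum_lf_l\le1$ such that
$$\varphi'(\xi,y)=\sum_lf_l(\xi)\varphi(\xi^l,y)$$
is within $\varepsilon$ of $\varphi$ on $K\times\mathsf F$. Replacing $\varphi$ with $\varphi'$ changes the supremum in the lemma by at most $2\varepsilon(1+2\|\varphi\|)+o(1)$. The bounded factors $\varphi(\xi^l,Y_1)$ can be absorbed into $Z$. It therefore suffices to treat $\varphi(\xi,y)=f(\xi)$, with $f$ continuous and $\|f\|\le1$.

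*Step 2: partition of the observation space.* If $\lambda(B)=0$, the continuous function $R(B|\cdot)$ vanishes on the support of $\nu$. Hence $R(\cdot|\xi)\ll\lambda$ for $\nu$-almost every $\xi$.

Given a finite Borel partition of $\mathsf F$, let $B_k$ be its cells of positive $\lambda$-measure, and put $\lambda_k=\lambda(\cdot\,|B_k)$. Define
$$d_k(\xi)=\big\|R(\cdot\cap B_k|\xi)-R(B_k|\xi)\lambda_k\big\|,\qquad\bar f_k=\lambda_k(\hat f)=\frac{\nu(fR(B_k|\cdot))}{\lambda(B_k)}.$$
Each $d_k$ is bounded and continuous. Take increasing finite partitions that generate the Borel sets, and apply the martingale convergence theorem to $\hat f$ and to the densities $dR(\cdot|\xi)/d\lambda$. By dominated convergence in $\xi$, for any $\varepsilon>0$ there is a partition with
$$\sum_k\nu(d_k)\le\varepsilon,\qquad\sum_k\int_{B_k}|\hat f-\bar f_k|\,d\lambda\le\varepsilon.\tag{B.1}$$

*Step 3: exchange of two agents.* For $j\ge2$, set
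$$S_j=\sum_k\frac1{\lambda(B_k)}E\big[Z\,1_{\{Y_1\in B_k,\,Y_j\in B_k\}}(f(\xi_1)-f(\xi_j))\big].$$
By (b), the pair $(Y_1,Y_j)$ is integrated in the $k$th term against $R(\cdot\cap B_k|\xi_1)\otimes R(\cdot\cap B_k|\xi_j)$. Replace this measure with $R(B_k|\xi_1)R(B_k|\xi_j)\,\lambda_k\otimes\lambda_k$. The expectation becomes
$$E\big[Z_{k,j}\,R(B_k|\xi_1)R(B_k|\xi_j)\,(f(\xi_1)-f(\xi_j))\big],$$
where $Z_{k,j}$ depends only on $W$ and $(Y_i)_{i\ne1,j}$. By (a) and (b), exchanging $\xi_1$ and $\xi_j$ preserves the joint law of the variables in this expression. It also reverses the sign, so the expectation is zero.

Bounding the error of the replacement, and using (a) and then (c), we obtain
$$|S_j|\le4\sum_k\frac{E[d_k(\xi_1)R(B_k|\xi_2)]}{\lambda(B_k)}\ \longrightarrow\ 4\sum_k\nu(d_k)\le4\varepsilon.\tag{B.2}$$
This bound depends on neither $j$ nor $Z$.

*Step 4: averaging.* By (a)–(c), the first and second moments of
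$$\frac1{m-1}\sum_{j\ge2}f(\xi_j)1_{\{Y_j\in B_k\}}$$
converge to $\lambda(B_k)\bar f_k$ and to its square. So this average converges to $\lambda(B_k)\bar f_k$ in $L^2$. With $1$ in place of $f$, the limit is $\lambda(B_k)$. Therefore, uniformly in $Z$,
$$\frac1{m-1}\sum_{j\ge2}S_j=\sum_kE\big[Z\,1_{\{Y_1\in B_k\}}(f(\xi_1)-\bar f_k)\big]+o(1).$$
By (B.1) and the convergence of the law of $Y_1$, the right side is within $\varepsilon+o(1)$ of $E[Z(f(\xi_1)-\hat f(Y_1))]$. Together with (B.2), this bounds the limit superior of the supremum by $5\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### C. Proof of Lemma 5.2

For nonnegative vectors $u$ and $v$, put $d(u,v)=\min\{1,\|u-v\|/\|v\|\}$, with $d(u,0)=1$. If $u\ne0$, then
$$\big\|\,u/\|u\|-v/\|v\|\,\big\|\le2d(u,v),\tag{C.1}$$
where for $v=0$ any probability vector may stand for $v/\|v\|$.

Let $M_t(x,y)$ be the number of agents $j$, including Agent 1, with $h_j(t)=h_1(t)$, $x_j(t)=x$, and $y_j(t)=y$. Let $m_t(x,y)=Nw(h_1(t),x,y)$ be its mean-field counterpart. Define
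$$D_t=d(M_t,m_t),\qquad\hat D_t=d\big(M_t(\cdot,y_1(t)),\,m_t(\cdot,y_1(t))\big).$$

*Step 1: symmetry.* We claim the following.

- **(E1)** Given $(h_1(t),M_t)$, the pair $(x_1(t),y_1(t))$ has law proportional to $M_t$.
- **(E2)** Given $(g_1(t),a_1(t),M_t)$, the state $x_1(t)$ has law proportional to $M_t(\cdot,y_1(t))$.

The probability of a play up to the observations at time $t$ is a product of factors from $\mu_0$, $p$, $r$, and the policies. Suppose that $h_j(t)=h_1(t)$, and exchange $(x_1(0),\dots,x_1(t),y_1(t))$ with the corresponding variables of Agent $j$. This preserves $e_0,\dots,e_t$, $M_t$, and all $h_i(t)$, and hence every policy factor. It only permutes the remaining factors. This proves (E1).

If $g_j(t)=g_1(t)$, the exchange also preserves $I(t)$, and thus the factor $\sigma_t(a_1(t)|I(t))$. This proves (E2).

Let $F(y)\in[0,1]$ depend on $y$, $h_1(t)$, and $M_t$. By (E1) and (C.1),
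$$EF(y_1(t))\le2ED_t+E\sum_y\frac{\|m_t(\cdot,y)\|}{\|m_t\|}F(y),$$
where the sum is read as zero if $m_t=0$. For $F(y)=d(M_t(\cdot,y),m_t(\cdot,y))$, the sum is at most $D_t$. For $F(y)=b(h_1(t),y)$, it is at most $\sqrt{|\mathsf Y|}\,b(h_1(t))$ by the Cauchy–Schwarz inequality. Hence
$$E\hat D_t\le3ED_t,\qquad E\,b(g_1(t))\le2ED_t+\sqrt{|\mathsf Y|}\,E\,b(h_1(t)).\tag{C.2}$$

*Step 2: propagation of the error.* By (5.2) and (5.3), $ED_0\le CN^{-1/2}$. We claim that, for $t<T$,
$$ED_{t+1}\le E\hat D_t+C\,E\,b(h_1(t+1))+CN^{-1/2}.\tag{C.3}$$
Condition on the play up to the observations at time $t$, and on $a_1(t)=a$. Write
$$u=M_t(\cdot,y_1(t)),\qquad v=m_t(\cdot,y_1(t)),\qquad\varrho=\rho_t(a|g_1(t)),\qquad n=\varrho\|v\|=\|m_{t+1}\|.$$
If $\hat D_t=1$ or $n\le1$, then $D_{t+1}\le\hat D_t+b(h_1(t+1))$. Assume otherwise, so that $\varrho\|u\|\le2n$ and $b(h_1(t+1))=n^{-1/2}$.

Let $P_\mu$ be the matrix $p(\cdot|\cdot,a,\mu)$, and let $R_\mu$ send a vector $z$ to $(z(x)r(y|x,\mu))_{x,y}$. Both maps are contractions in $\ell^1$, and $m_{t+1}=\varrho vP_{\nu_t}R_{\nu_{t+1}}$. With $u'(x)=\sum_yM_{t+1}(x,y)$, we have
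$$\begin{aligned}\|M_{t+1}-m_{t+1}\|\le{}&\|M_{t+1}-u'R_{e_{t+1}}\|+\|u'-\varrho uP_{e_t}\|+\varrho\|u-v\|\\&+Cn\big(\|e_t-\nu_t\|+\|e_{t+1}-\nu_{t+1}\|\big).\end{aligned}$$

The agents counted by $u$, other than Agent 1, independently choose $a$ with probability $\varrho$ and then move according to $P_{e_t}$. By (5.2), the second term has conditional mean at most $2+\sqrt{2|\mathsf X|n}$. Also, $\|u'\|$ has conditional mean at most $1+2n$. Given all actions at time $t$ and all new states, the new observations are independent. So, by (5.2) again, the first term has conditional mean at most $\sqrt{|\mathsf X||\mathsf Y|(1+2n)}$. The third term equals $n\hat D_t$.

Dividing by $n$, taking expectations, and using (5.3) gives (C.3). Since $B_t\ge N^{-1/2}$, (C.2) and (C.3) imply
$$ED_t+E\hat D_t\le CB_t .\tag{C.4}$$
With (C.2), this proves (5.5).

*Step 3: the cost.* Along every play,
$$\sum_{t\le T}\bar c_t(g_1(t),a_1(t))=\bar V_0+\sum_{t\le T}\Delta_t(g_1(t),a_1(t))+\sum_{t\le T}\big[V_t(g_1(t))-\bar V_t(h_1(t))\big].$$
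When $m_t\ne0$, the vector $m_t/\|m_t\|$ is the mean-field conditional law of $(x(t),y(t))$ given $h_1(t)$. So (E1) and (C.1) give
$$\big|E[V_t(g_1(t))-\bar V_t(h_1(t))]\big|\le C\,ED_t .$$
In the same way, (E2), (C.1), and the Lipschitz property of $c$ give
$$\big|E[\beta^tc(x_1(t),a_1(t),e_t)-\bar c_t(g_1(t),a_1(t))]\big|\le C\big(E\hat D_t+E\|e_t-\nu_t\|\big).$$
Summing over $t$ and applying (C.4) and (5.3) proves (5.4). ∎
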